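# Planted Clique Is Hard for Disjoint-Star and Broadcast Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how small a planted clique can be detected by algorithms that see a graph only through short reports on individual vertices. For the adaptive disjoint-star algorithms recently introduced for private community detection, we determine the answer up to logarithmic factors. With stars of size at least $\ell$, the threshold is $\min\{\ell,\sqrt n\}$. The lower bound holds against unbounded computation, and a differentially private algorithm attains the upper bound.

Our method also applies when the reports are arbitrary. Suppose that the vertices of a random directed graph adaptively broadcast any functions of their adjacency lists. We prove that detecting a planted $k$-clique requires a budget of $n^{1-o(1)}/k^2$ bits per vertex. Hence the broadcast congested clique needs polynomially many rounds for every $k\le n^{1/2-\Omega(1)}$. This closes the gap between $n^{1/4}$ and $n^{1/2}$ left open by Chen and Grossman. The bound extends to undirected graphs after a small amount of edge flipping.

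## 1 Introduction

In the planted clique problem [Jer92, Kuč95], one must distinguish the random graph $G(n,1/2)$ from the same graph with a clique added on $k$ random vertices. Exhaustive search succeeds once $k$ exceeds about $2\log n$, but all known efficient algorithms need $k=\Omega(\sqrt n)$ [AKS98]. The conjecture that this gap is real underlies much of average-case complexity. The main evidence for it consists of lower bounds for restricted classes of algorithms.

One such class comes from differential privacy (DP). Cohen-Addad, Epasto, Kaplan, Komlós and Lattanzi [CEK+26] consider *adaptive disjoint-star algorithms*. These repeatedly count the edges from a vertex to a set of at least $\ell$ vertices, and never use a pair twice. Such an algorithm becomes private when each pair is flipped with probability $\widetilde O(1/\ell)$. With $\ell$ almost linear in $n$, the class is already strong enough to recover communities in the stochastic block model. Its authors ask which other problems it can handle, and they propose planted clique and densest subgraphs.

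A much wider class comes from distributed computing. In the *broadcast congested clique*, each vertex knows its own adjacency list and broadcasts an arbitrary $O(\log n)$-bit message per round. Chen and Grossman [CG19] proved that directed planted clique needs polynomially many rounds when $k\le n^{1/4-\Omega(1)}$. They left open the range up to $\sqrt n$, beyond which one round of degree reports essentially suffices. To our knowledge, their exponent has not been improved.

In this paper, we locate the planted clique threshold for both classes.

**Theorem 1** (Informal version of Theorems 6, 7 and 10).

1. *For disjoint-star algorithms with stars of size at least $\ell$, detection is impossible if $k\le c\min\{\ell/\log^2 n,\ \sqrt n/\log n\}$. It is possible if $k\ge C\min\{\ell\log n,\ \sqrt{n\log n}\}$.*
2. *Fix $\eta>0$. If each vertex broadcasts at most $B$ bits and $k^2B\le n^{1-\eta}$, then no protocol detects a directed planted $k$-clique. The same holds for undirected planted clique if each endpoint sees each pair flipped independently with probability $p_f\in[n^{-\eta^2/200},1/2]$.*

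Both lower bounds allow any number of adaptive rounds and any amount of computation. They also rule out naming even one vertex of the clique. Part 2 covers overlapping degree queries, exact matrix–vector products with $O(\log n)$-bit entries, linear sketches of rows over small fields, and nonlinear iterations built from these. Since every vertex needs only one message to report its degree, the exponent $1/2$ is optimal. We also obtain an unconditional $\widetilde\Omega(n^{1/4})$ inapproximability bound for densest $k$-subgraph in the disjoint-star model (Corollary 9).

**Technical overview.** Let $S$ be the clique. The usual way to bound an adaptive protocol is to show that its transcript hardly changes when a typical *fixed* $S$ is planted. This is false once $k\gg n^{1/3}$. The sum of the degrees in $S$ shifts by order $k^2$, while its standard deviation is of order $\sqrt{kn}$. So the proof must average over $S$, even though the protocol adapts to what it has learned about $S$.

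In Section 3, we write the likelihood ratio of the transcript as a product with one factor per clique vertex. We call a vertex *quiet* while its factor is bounded. On the event that the clique is quiet, we bound high moments of the likelihood ratio for every adaptive protocol. The second moment shows that a quiet clique is undetectable. The $(\log n)$-th moment shows more: in the posterior, no set $T$ is much more likely to lie in $S$ than to lie in a slightly larger random set.

The second fact lets us prove that the clique stays quiet. Consider the first vertex to stop being quiet. All the others are still quiet at that moment, so its messages were in effect chosen against a random set. It remains to solve a problem about a single vertex. We do this with binomial estimates for disjoint stars (Section 4), and with hypercontractivity and a deletion argument for arbitrary messages (Section 5).

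**Additional related work.** Lower bounds near $\sqrt n$ are known for sum-of-squares relaxations [BHK+19]. They are also known for statistical queries [FGR+17], in a bipartite variant whose rows are identically distributed given the planted columns. In a clique, the planted columns determine the planted rows, which causes the $n^{1/3}$ obstacle above.

With single-edge queries, the complexity of planted clique is $\widetilde\Theta(n^2/k^2)$ [RS20]; see [HMP21, Hul26] for other planted subgraphs. Rashtchian et al. [RWYZ21] prove a bound of $\widetilde\Omega(n^2/k^4)$ for general linear queries. That is less than one query per vertex once $k>n^{1/4}$.

Several of our tools are standard. Truncated second moments are common in detection problems [AV14]. Our bound on the posterior says that it is *spread* in the sense of [FKNP21]. Tracking what adaptive queries learn about a planted signal appears in [SER18]. Hypercontractivity and $\ell_1$ Fourier bounds are used for communication lower bounds in [GKK+07, KK19], and Lemma 12 follows the deletion method [JR04]. The new step is the moment bound for adaptive transcripts and its use at the first loss of quietness.

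## 2 Preliminaries

Let $V=[n]$, where $n$ exceeds an absolute constant. Logarithms are in base 2, and $m=\lceil\log n\rceil$. Throughout, $S$ is a uniformly random $k$-subset of $V$.

In the **planted dense subgraph problem** with parameters $q<p$, the null input contains each edge independently with probability $q$. The planted input uses probability $p$ for the pairs inside $S$. **Planted clique** is the case $q=1/2$, $p=1$. In the directed version, each ordered pair is drawn independently. The **advantage** of an algorithm is the absolute difference between its acceptance probabilities on the two inputs. In lower bounds we may fix the algorithm's coins.

The **edge-flipping mechanism** $\mathbb M_{p_f}$ views each undirected edge as two arcs, and flips each ordered pair independently with probability $p_f$.

An **$\ell$-bounded disjoint-star algorithm** makes adaptive queries $(u,Q)$, where $Q\subseteq V\setminus\{u\}$ and $|Q|\ge\ell$. No unordered pair $\{u,v\}$ with $v\in Q$ may occur in two queries. The answer is the number of arcs from $u$ to $Q$ in $\mathbb M_{p_f}(G)$. For $\varepsilon\le1$ and $\delta<1/n$, every such algorithm is $(\varepsilon,\delta)$-edge DP when
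$$p_f=\min\{96\log(2/\delta)/(\ell\varepsilon^2),\ 1/2\}$$
[CEK+26, Section 3].

In a **$B$-bit broadcast protocol**, vertex $u$ holds row $u$ of the adjacency matrix. At each step, the transcript so far selects a vertex. That vertex appends one bit computed from its row and the transcript. Each vertex writes at most $B$ bits in total, and the output is a function of the transcript. An $r$-round algorithm in the broadcast congested clique has $B=O(r\log n)$.

We use the following form of hypercontractivity.

**Lemma 2** ([O'D14, Theorem 10.21]). *Let $f$ be a polynomial of degree at most $i$ in independent bits, each with mean in $[1/\beta,1-1/\beta]$. Then $\|f\|_s\le(s\beta)^{i/2}\|f\|_2$ for all $s\ge2$.*

## 3 Lower bounds from quiet vertices

We first isolate the structure that the two models share.

**Definition 3** (Factored process). A *factored process* generates a transcript $\tau_t=(y_1,\dots,y_t)$ for $t\le n^2$, with each $y_t$ in a finite set. The prefix $\tau_{t-1}$ determines:

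- a speaker $u_t\in V$;
- a null conditional law for $y_t$;
- for each $C\subseteq V$, another conditional law with density $\rho_t(C)$ relative to the null law, where $\rho_t(\emptyset)=1$.

The measure $P_0$ always uses the null law. The measure $P_S$ uses the density $\rho_t(S)$ when $u_t\in S$, and the null law otherwise. We write $P_1$ for the experiment that draws $S$ and then runs $P_S$.

Shorter executions are padded with empty steps. Define
$$r_u^t(C)=\prod_{i\le t:\ u_i=u}\rho_i(C).$$
The density of $\tau_t$ under $P_S$ relative to $P_0$ is $\prod_{u\in S}r_u^t(S)$. More generally, for any fixed sets $(C_u)_{u\in V}$,
$$\mathbb E_0\prod_{u\in V}r_u^t(C_u)=1,\tag{1}$$
because the product contains exactly one conditional density for each step.

Fix $\Lambda\ge2$. A vertex $u\in S$ is **quiet** at time $t$ if $r_u^t(S)\le\Lambda$, and **loud** otherwise. For $U\subseteq V$, let
$$L^t_U(S)=\prod_{w\in S\setminus U}r_w^t(S)\,\mathbf 1[r_w^t(S)\le\Lambda].$$
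We write $\mathbb E_S$ for the average over uniform $S$ with the transcript held fixed.

**Lemma 4.** *For all $t$ and $U$, every $T\subseteq V$ with $|T|\le k$, and every integer $j\ge1$,*
$$\mathbb E_0\Big[\big(\mathbb E_S[L_U^t(S)\mid T\subseteq S]\big)^j\Big]\le\Lambda^{(j-1)|T|}\exp\Big(\binom j2\frac{\Lambda k^2}{n}\Big).$$

*Proof.* Expand the power using independent uniform $k$-sets $S_1,\dots,S_j$ that contain $T$, and fix these sets. In $\prod_iL_U^t(S_i)$, keep for each vertex only its factor from the first set that contains it. Bound each remaining factor by $\Lambda$. By (1), the product of the kept factors has expectation at most 1. Hence
$$\mathbb E_0\prod_{i=1}^jL_U^t(S_i)\le\prod_{i=2}^j\Lambda^{|T|+|S_i\cap W_i|},\qquad W_i=(S_1\cup\dots\cup S_{i-1})\setminus T.$$
For a set $I$ disjoint from $T$, we have $\Pr[I\subseteq S_i]\le(k/n)^{|I|}$. So, given the earlier sets,
$$\mathbb E\,\Lambda^{|S_i\cap W_i|}=\sum_{I\subseteq W_i}(\Lambda-1)^{|I|}\Pr[I\subseteq S_i]\le\Big(1+\frac{\Lambda k}n\Big)^{|W_i|}\le e^{(i-1)\Lambda k^2/n}.$$
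Apply this for $i=j,j-1,\dots,2$. ∎

A **positive polynomial** is a function $F(S)=\sum_Tc_T\mathbf 1[T\subseteq S]$ with all $c_T\ge0$. Its **weight** is
$$\mathrm{wt}(F)=\sum_Tc_T\,\sigma^{|T|},\qquad\text{where }\sigma=\frac{2\Lambda k}{n}.$$
This is the mean of $F$ on a random set that contains each vertex independently with probability $\sigma$. We can now prove the main result of the section.

**Theorem 5.** *Consider a factored process, and suppose that $\Lambda k^2m^2\le n$.*

*(a) Fix $t$ and $u$. For every positive polynomial $F$ whose coefficients are functions of $\tau_t$,*
$$\mathbb E_0\,\mathbb E_S\big[F(S)\,L^t_{\{u\}}(S)\big]\le3\big(\mathbb E_0\,\mathrm{wt}(F)^2\big)^{1/2}.$$

*(b) Let $\zeta$ be the probability under $P_1$ that some vertex of $S$ is ever loud. Then every test on the transcript has advantage at most $\sqrt{2\Lambda k^2/n+2\zeta}$. Moreover, any vertex chosen from the transcript lies in $S$ with probability at most $\zeta+3\Lambda\sigma$.*

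*Proof.* (a) Let
$$M_T=\mathbb E_S\big[\mathbf 1[T\subseteq S]\,L^t_{\{u\}}(S)\big],\qquad Z=\max_TM_T/\sigma^{|T|}.$$
We have $M_T=0$ if $|T|>k$. Otherwise, Lemma 4 with $j=m$ and the bound $\Pr[T\subseteq S]\le(k/n)^{|T|}$ give
$$\mathbb E_0M_T^m\le e^{1/2}(\Lambda k/n)^{m|T|}.$$
Therefore
$$\mathbb E_0Z^m\le e^{1/2}\sum_T2^{-m|T|}=e^{1/2}(1+2^{-m})^n\le e^{3/2}<5,$$
and in particular $\mathbb E_0Z^2\le5$. The left side of (a) equals $\mathbb E_0\sum_Tc_TM_T$, which is at most $\mathbb E_0[Z\cdot\mathrm{wt}(F)]$. Cauchy–Schwarz gives the claim.

(b) Let $t$ be the final time and let $\bar L=\mathbb E_SL^t_\emptyset(S)$. Then $\bar L$ is at most the density $L$ of the transcript under $P_1$. We have $\mathbb E_0\bar L\ge1-\zeta$. Lemma 4 with $j=2$ and $T=\emptyset$ gives $\mathbb E_0\bar L^2\le1+2\Lambda k^2/n$. So the advantage is at most
$$\mathbb E_0(1-L)_+\le\mathbb E_0(1-\bar L)_+\le\big(\mathbb E_0(1-\bar L)^2\big)^{1/2}\le\sqrt{2\Lambda k^2/n+2\zeta}.$$

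Finally, let $\hat v$ be the chosen vertex and fix any $u$. Since $L^t_\emptyset\le\Lambda L^t_{\{u\}}$, part (a) with $F(S)=\mathbf 1[\hat v\in S]$ shows that
$$P_1[\hat v\in S\text{ and all of $S$ is quiet at time }t]\le3\Lambda\sigma.\qquad∎$$

## 4 Disjoint-Star Algorithms

We now determine the threshold for disjoint-star algorithms on undirected graphs. We prove the following two theorems.

**Theorem 6.** *Let $0<q<p\le1$ satisfy $(p-q)^2\le q(1-q)$ and $k(p-q)\ge1$, as planted clique does for $k\ge2$. Suppose that*
$$k\le\min\Big\{\frac{\ell}{64m^2},\ \frac{\sqrt n}{20m}\Big\}.$$
*Then every $\ell$-bounded disjoint-star algorithm, with any flipping probability, has advantage at most $5k/\sqrt n$. Any vertex that it outputs lies in $S$ with probability at most $31k/n$.*

**Theorem 7.** *Let $\ell\le n/2$ and $p_f\le1/4$, and put*
$$a=\big\lceil\min\{192\,\ell\ln n,\ \sqrt{96\,n\ln n}\}\big\rceil.$$
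*If $k\ge5a$, then a nonadaptive $\ell$-bounded disjoint-star algorithm detects a planted $k$-clique with advantage $1-O(1/n)$. In particular, it can be made $(\varepsilon,\delta)$-DP when $\ell\ge384\log(2/\delta)/\varepsilon^2$.*

### 4.1 Lower bound

We may take $p_f=0$. Indeed, if the true count on a new star with $N$ leaves is $Y$, the algorithm can sample the flipped count $Y-\mathrm{Bin}(Y,p_f)+\mathrm{Bin}(N-Y,p_f)$ on its own.

Each query uses only new pairs, so the answers form a factored process whose speaker is the center of the star. Consider a query $(u,Q)$ with $N=|Q|$. The null law is $\mathrm{Bin}(N,q)$. The law associated with $C$ is $\mathrm{Bin}(s,p)+\mathrm{Bin}(N-s,q)$, where $s=|Q\cap C|$.

Let $j=4m$. Call the query **light** if $|Q\cap S|\le N/(4jk)$, and **heavy** otherwise.

**Lemma 8.** *For a light query with $s=|Q\cap S|$, we have $\mathbb E_0[\rho_t(S)^j\mid\tau_{t-1}]\le e^{js/(4k)}$.*

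*Proof.* Let $x_v$, for $v\in Q$, be the edge indicators of the star, and let $Y=\sum_vx_v$. The likelihood ratio of one planted pair is
$$g(x)=1+b(x-q)\ge0,\qquad b=\frac{p-q}{q(1-q)}.$$
We have $\rho_t(S)=\mathbb E_0[\prod_{v\in Q\cap S}g(x_v)\mid Y]$. By symmetry, this is the average of $\prod_{v\in T}g(x_v)$ over all $s$-subsets $T$ of $Q$. Maclaurin's inequality gives
$$\rho_t(S)\le\Big(\frac1N\sum_{v\in Q}g(x_v)\Big)^s\le\exp\Big(\frac{sb}N(Y-Nq)\Big).$$

Put $\theta=jsb/N$. The hypotheses of Theorem 6 give $b\le1/(p-q)\le k$, so $\theta\le1$. Hence $\mathbb E_0e^{\theta(x_v-q)}\le e^{\theta^2q(1-q)}$. They also give $b^2q(1-q)\le1$. It follows that
$$\mathbb E_0[\rho_t(S)^j\mid\tau_{t-1}]\le e^{N\theta^2q(1-q)}\le e^{j^2s^2/N}\le e^{js/(4k)}.\qquad∎$$

*Proof of Theorem 6.* Take $\Lambda=2$, so that $\sigma=4k/n$ and Theorem 5 applies. If some vertex of $S$ is ever loud, then one of two events occurs.

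*Event 1: some $u\in S$ becomes loud although all its queries so far are light.* Fix $S$ and $u\in S$. Let $s_t$ be the sum of $|Q\cap S|$ over the queries of $u$ up to time $t$. These sets $Q$ are disjoint, so $s_t\le k$.

Under $P_S$, at a query of $u$, the conditional mean of $\rho_t(S)^{j-1}$ equals the null conditional mean of $\rho_t(S)^j$. By Lemma 8, the process
$$r_u^t(S)^{j-1}e^{-js_t/(4k)},$$
stopped just before the first heavy query of $u$, is a nonnegative supermartingale under $P_S$. It starts at 1. If $u$ becomes loud before the stop, the process exceeds $2^{j-1}e^{-j/4}\ge n^2/2$. By the maximal inequality and a union bound over $u\in S$, Event 1 has probability at most $2k/n^2\le1/n$.

*Event 2: at some time $t$ all of $S$ is quiet, and query $t+1$ is heavy with center $u\in S$.* Fix $t$ and $u$. The next query is determined by $\tau_t$. If it is $(u,Q)$, let $s_0=\lfloor|Q|/(16mk)\rfloor+1$ and
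$$F(S)=2\sum_{T\subseteq Q,\ |T|=s_0}\mathbf 1[T\subseteq S].$$
Otherwise let $F=0$. On the event in question, $r_u^t(S)\le2\le F(S)$. So its probability is at most $\mathbb E_0\mathbb E_S[F(S)L^t_{\{u\}}(S)]$.

The assumption on $k$ gives $64e\,mk^2/n\le1/2$ and $s_0\ge4m$. Thus
$$\mathrm{wt}(F)\le2\Big(\frac{e|Q|\sigma}{s_0}\Big)^{s_0}\le2\Big(\frac{64e\,mk^2}{n}\Big)^{s_0}\le2n^{-4}.$$
By Theorem 5(a) and a union bound over the $n^3$ pairs $(t,u)$, Event 2 has probability at most $6/n$.

We conclude that $\zeta\le7/n$. Theorem 5(b) gives both bounds. ∎

### 4.2 A matching private algorithm

The algorithm is a scan test on blocks of vertices.

> **Algorithm 1.** $\mathrm{PrivateCliqueTest}(G,\ell,p_f)$
>
> 1. Split $V$ into $V_1$ and $V_2$, of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$.
> 2. Partition $V_2$ into blocks with sizes in $[\ell,2\ell)$.
> 3. Query $(u,Q)$ in $H=\mathbb M_{p_f}(G)$ for every $u\in V_1$ and every block $Q$.
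> 4. Accept if there are an $a$-set $A\subseteq V_1$ and a union $U$ of at most $a$ blocks such that $H$ has at least $a|U|/2+a^2/8$ arcs from $A$ to $U$.

*Proof of Theorem 7.* The stars are disjoint and have size at least $\ell$. Step 4 uses only their answers. Privacy therefore follows from the result of [CEK+26] stated in Section 2.

We have $|U|\le\min\{2\ell a,n\}$, and hence $a^2\ge96|U|\ln n$. Fix $A$ and $U$, and in the planted case also fix $S$. By Hoeffding's inequality, the arc count exceeds its mean by $a^2/8$ or more with probability at most
$$\exp\big(-a^3/(32|U|)\big)\le n^{-3a}.$$
The same bound holds for the lower tail.

On the null input, the mean is $a|U|/2$, and there are at most $n^{2a}$ choices of $(A,U)$. So the algorithm accepts with probability at most $n^{-a}$.

On the planted input, $S$ has at least $a$ vertices in each half, except with probability $2e^{-k/8}=O(1/n)$. Choose $A\subseteq S\cap V_1$, and let $U$ cover $a$ vertices of $S\cap V_2$. Every arc from $A$ to $U$ is present with probability at least $1/2$. At least $a^2$ of them are present with probability at least $3/4$. The mean is thus at least $a|U|/2+a^2/4$, and the algorithm accepts except with probability $n^{-3a}$. ∎

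Step 4 is an exhaustive search. When $a\ge\sqrt{96n\ln n}$, the proof also works with $V_2$ as a single block, and the step reduces to sorting the answers.

### 4.3 Densest $k$-subgraph

The best known polynomial-time approximation ratio for densest $k$-subgraph is $n^{1/4+\epsilon}$, for any fixed $\epsilon>0$ [BCC+10]. Theorem 6 gives a lower bound with the same exponent.

**Corollary 9.** *There is a constant $c>0$ with the following property. If $\ell\ge4m\sqrt n$, no $\ell$-bounded disjoint-star algorithm estimates the maximum number of edges on $k$ vertices within a factor $cn^{1/4}/\log^2n$, with probability $2/3$ on every input.*

*Proof.* Take $k=\lfloor\sqrt n/(20m)\rfloor$, $q=n^{-1/2}$ and $p=q+n^{-1/4}/2$. Theorem 6 applies and bounds the advantage by $o(1)$. By Chernoff and union bounds, with high probability every $k$-set of the null input spans $O(k\log n)$ edges. In the planted input, $S$ spans $\Omega(k^2n^{-1/4})$ edges with high probability. The ratio is $\Omega(n^{1/4}/\log^2n)$. ∎

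## 5 Broadcast Algorithms

In this section, we allow arbitrary messages and drop the disjointness requirement. We treat the directed and the flipped undirected problems together.

A **$\beta$-balanced row model** is a matrix of independent bits $x_{uv}$, for $u\ne v$. On the null input, $x_{uv}$ has mean $\theta_{uv}\in[1/\beta,1-1/\beta]$. On the planted input, its mean is changed to $\theta'_{uv}\in[0,1]$ whenever $u,v\in S$. The numbers $\theta_{uv}$ and $\theta'_{uv}$ are fixed and do not depend on $S$.

**Theorem 10.** *Let $0<\eta\le1$ and $2\le\beta\le n^{\eta^2/200}$. Let $B\ge1$ satisfy $k^2B\le n^{1-\eta}$. In any $\beta$-balanced row model, every $B$-bit broadcast protocol has advantage at most $n^{-\eta/3}$. Any vertex that it outputs lies in $S$ with probability at most $n^{-1/2}$.*

Directed planted clique is the case $\beta=2$, $\theta_{uv}=1/2$ and $\theta'_{uv}=1$. The parameter $\eta$ may depend on $n$. Taking $\eta=\sqrt{200/\log n}$ shows that constant advantage requires
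$$B\ge\frac{n}{k^2\,2^{15\sqrt{\log n}}}.$$

For the undirected problem, draw $G_0\sim G(n,1/2)$. Let $G$ be either $G_0$ or $G_0$ with a clique added on $S$, and give vertex $u$ row $u$ of $\mathbb M_{p_f}(G)$, where $p_f\le 1/2$. Conditioned on $G_0$, this is a row model with $\beta=1/p_f$, $\theta_{uv}\in\{p_f,1-p_f\}$ and $\theta'_{uv}=1-p_f$. Averaging over $G_0$ gives the last statement of Theorem 1.

### 5.1 The messages of one vertex

The likelihood ratio of a planted entry is $g_{uv}=1+b_{uv}\chi_{uv}$, where $\chi_{uv}$ is $x_{uv}$ normalized to null mean 0 and variance 1. We have $0\le g_{uv}\le\beta$ and $b_{uv}^2\le\mathbb E_0g_{uv}^2\le\beta$.

The inputs consistent with $\tau_t$ form a product $\prod_uR_u^t$, where $R_u^t$ is a set of possible values of row $u$. The rows are independent on the null input, and also on the planted input given $S$. Hence the protocol is a factored process with
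$$r_u^t(C)=\mathbb E_0\Big[\prod_{v\in C\setminus\{u\}}g_{uv}\ \Big|\ \text{row }u\in R_u^t\Big].$$
Here $\rho_t(C)=r_{u_t}^t(C)/r_{u_t}^{t-1}(C)$, which we take to be 1 if the denominator vanishes.

Fix $t$ and $u$, and write $r=r_u^t$ and $R=R_u^t$. Let $\alpha$ be the null measure of the set $R$. For nonempty $T\subseteq V\setminus\{u\}$, define
$$a_T=\mathbb E_0\Big[\prod_{v\in T}(g_{uv}-1)\ \Big|\ \text{row }u\in R\Big].$$
Expanding the product gives the first relation below. The bound $0\le g_{uv}\le\beta$ gives the second, for every set $I$:
$$r(C)=1+\sum_{\emptyset\ne T\subseteq C\setminus\{u\}}a_T,\qquad r(C)\le\beta^{|I|}\,r(C\setminus I).\tag{2}$$

**Lemma 11.** *We have $\mathbb E_0[1/\alpha]\le2^B$. Moreover, for all $i\ge1$ and $s\ge2$,*
$$\sum_{|T|=i}|a_T|\le\alpha^{-1/s}\big(\beta\sqrt{sn}\big)^i.$$

*Proof.* A bit written by $u$ splits $R$ into at most two parts, and each is selected with probability proportional to its measure. So the bit multiplies the conditional mean of $1/\alpha$ by at most 2. Bits of other vertices leave $\alpha$ unchanged. Thus $2^{-(\text{number of bits written by }u)}/\alpha$ is a supermartingale, which proves the first claim.

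For the second claim, let $f$ be the degree-$i$ part of $\mathbf 1_R$ in the orthonormal basis $\prod_{v\in T}\chi_{uv}$. By Hölder's inequality and Lemma 2,
$$\|f\|_2^2=\mathbb E_0[\mathbf 1_Rf]\le\alpha^{1-1/s}(s\beta)^{i/2}\|f\|_2.$$
For $|T|=i$, we have $a_T=\alpha^{-1}\hat f(T)\prod_{v\in T}b_{uv}$. There are at most $n^i$ such sets, so Cauchy–Schwarz gives
$$\sum_{|T|=i}|a_T|\le\alpha^{-1}(n\beta)^{i/2}\|f\|_2\le\alpha^{-1/s}\big(\beta\sqrt{sn}\big)^i.\qquad∎$$

The next lemma bounds the large values of $r$ by a positive polynomial of small weight.

**Lemma 12.** *Suppose that $\sigma^i\sum_{|T|=i}|a_T|\le\gamma^i$ for all $i\ge1$, where $2\beta\gamma\le1/2$. Then for every integer $h\ge1$ there is a positive polynomial $F$ such that, for all $S$,*
$$r(S)\,\mathbf 1[r(S)>2\beta^h]\le F(S),\qquad\text{and}\qquad\mathrm{wt}(F)\le4\beta(2\beta\gamma)^h.$$

*Proof.* Consider sequences $(T_1,\dots,T_j)$, of any length, of pairwise disjoint nonempty subsets of $V\setminus\{u\}$. The *size* of a sequence is $\sum_i|T_i|$, and its *value* is $\prod_i|a_{T_i}|$. For $d\ge1$, let $\Psi_d(S)$ be the total value of the sequences of size at least $d$ whose sets all lie in $S$.

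This is a positive polynomial. The sets in a sequence are disjoint, and an integer $i$ has $2^{i-1}$ compositions, so
$$\mathrm{wt}(\Psi_d)\le\sum_{i\ge d}2^{i-1}\gamma^i\le(2\gamma)^d.$$

We claim that $r(S)>2\beta^d$ implies $\Psi_d(S)\ge1$. By (2), every set $I$ with $|I|<d$ then satisfies $r(S\setminus I)>2$, and hence
$$\sum_{\emptyset\ne T\subseteq S\setminus(I\cup\{u\})}|a_T|>1.\tag{3}$$
Start with the empty sequence, whose value is 1. While some sequence has size less than $d$, replace it by all its extensions by one more set inside $S$. Applying (3) with $I$ equal to the union of the sequence shows that the total value never decreases. The procedure ends with distinct sequences of size at least $d$, which proves the claim.

Now let $F=\sum_{d\ge h}2\beta^{d+1}\Psi_d$. If $r(S)>2\beta^h$, choose $d\ge h$ with $2\beta^d<r(S)\le2\beta^{d+1}$. The claim gives $F(S)\ge r(S)$. Finally,
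$$\mathrm{wt}(F)\le2\beta\sum_{d\ge h}(2\beta\gamma)^d\le4\beta(2\beta\gamma)^h.\qquad∎$$

### 5.2 Proof of Theorem 10

Set
$$h=\lceil20/\eta\rceil,\qquad\Lambda=2\beta^h,\qquad D=2B+16m,\qquad\gamma=2\sigma\beta\sqrt{Dn}.$$
Since $h+2\le23/\eta$, we have $\beta^{h+2}\le n^{\eta/8}$. Since $\beta\ge2$, we have $n^\eta\ge2^{\sqrt{200\log n}}$, which exceeds any fixed power of $m$ for large $n$. In particular $\Lambda k^2m^2\le n$, so Theorem 5 applies. Using $D\le18mB$, we also get
$$2\beta\gamma=16\beta^{h+2}k\sqrt{D/n}\le68\sqrt m\;n^{\eta/8-\eta/2}\le n^{-\eta/4}\le\tfrac12.\tag{4}$$

Only the speaker's factor changes in a step. So at the first time $t$ when some $u\in S$ is loud, every other vertex of $S$ is quiet. It follows that
$$\zeta\le\sum_{t,u}\mathbb E_0\,\mathbb E_S\Big[r_u^t(S)\,\mathbf 1[r_u^t(S)>\Lambda]\;L^t_{\{u\}}(S)\Big].\tag{5}$$
Fix $t$ and $u$. We choose a positive polynomial $F\ge r\,\mathbf 1[r>\Lambda]$ as a function of $\tau_t$.

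*Case 1: $\alpha\ge2^{-D}$.* Lemma 11 with $s=D$ gives
$$\sigma^i\sum_{|T|=i}|a_T|\le2\big(\sigma\beta\sqrt{Dn}\big)^i\le\gamma^i.$$
Take $F$ from Lemma 12. By (4), its weight is at most $4\beta n^{-\eta h/4}\le4n^{-4}$.

*Case 2: $\alpha<2^{-D}$.* Take $F(S)=1+\sum_T|a_T|\mathbf 1[T\subseteq S]$, which is at least $r(S)$ by (2). We have $2\sigma\beta\sqrt n\le\gamma\le1/2$. So Lemma 11 with $s=4$ gives $\mathrm{wt}(F)\le2\alpha^{-1/4}$. The contribution of this case to $\mathbb E_0\,\mathrm{wt}(F)^2$ is at most
$$4\,\mathbb E_0\big[\alpha^{-1/2}\mathbf 1[\alpha<2^{-D}]\big]\le4\cdot2^{-D/2}\,\mathbb E_0[1/\alpha]\le4\cdot2^{B-D/2}\le4n^{-8}.$$

Together, the two cases give $\mathbb E_0\,\mathrm{wt}(F)^2\le20n^{-8}$. By Theorem 5(a), each of the at most $n^3$ terms in (5) is at most $14n^{-4}$. Hence $\zeta\le14/n$.

By Theorem 5(b), the advantage is at most
$$\sqrt{4n^{-7\eta/8}+28/n}\le n^{-\eta/3}.$$
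An output vertex lies in $S$ with probability at most $14/n+6\Lambda^2k/n\le n^{-1/2}$. ∎

## Conclusion and Future Work

We have determined the planted clique threshold for disjoint-star algorithms up to logarithmic factors. We have also shown that the threshold for directed planted clique is $n^{1/2\pm o(1)}$ for broadcast algorithms with $n^{o(1)}$ rounds.

Two questions remain open. First, our bound on the number of bits is not known to be tight. For $\log n\ll k\ll\sqrt n$, Algorithm 1 uses $\widetilde O(n/k)$ bits per vertex, while Theorem 10 requires only $n^{1-o(1)}/k^2$. Theorem 6 suggests that $n/k$ is the right order. Second, Theorem 10 does not cover undirected graphs in which both endpoints see every edge without noise. There the likelihood ratio no longer factors over the vertices.
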